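# Quantized Random Projections at High Similarity: A Short Proof of the Information Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosine similarity can be estimated from random projections that have been quantized to $b$ bits. Li, Mitzenmacher and Slawski found that for every finite $b$, the Fisher information of this problem is of order $(1-\rho)^{-3/2}$ as the similarity $\rho$ tends to one. We give a short, self-contained proof. The information is essentially a variance, and when this variance is suitably written, collisions enter with a non-positive sign. They can therefore be dropped, and a union bound handles all remaining outcomes at once. The argument yields explicit constants that hold for all $0\le\rho<1$ and all choices of thresholds.

## 1 Introduction

Random projections (RPs) compress high-dimensional vectors while approximately retaining their inner products. Storage can be reduced further by keeping only $b$ bits of each projected coordinate, the case $b=1$ being the sign hash of [2]. For unit vectors with inner product $\rho$, a Gaussian projection produces two standard normal variables with correlation $\rho$. Recovering $\rho$ after quantization is known in statistics as estimating a polychoric correlation [8]. The large-sample accuracy of the maximum likelihood estimator (MLE) is determined by the Fisher information $I(\rho)$.

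The MLE is analyzed in [4] for unquantized data and in [5] for $b=2$, while simpler estimators are studied in [7]. The paper [6] by Li, Mitzenmacher and Slawski treats general $b$. Its main theorem (Theorem 1 there) states that
$$I(\rho)=\Theta\big((1-\rho)^{-3/2}\big)\quad\text{as }\rho\to1,\qquad 1\le b<\infty,$$
whereas the exponent is $-2$ without quantization. The proof in [6], which is the only one we know of, examines the outcomes of the quantized pair one by one. It starts from a closed form for the derivative of a bivariate normal rectangle probability (cf. Plackett's identity [9]). It then sorts the rectangles into three classes, analyzes the four exponentials in that closed form, and compares each vanishing probability with its derivative by a Taylor expansion.

The proof in the present paper needs none of these steps. It consists of one sign observation, Jensen's inequality and a union bound for the upper estimate, and the Cauchy-Schwarz inequality for the lower estimate. No limit is taken, so the result is non-asymptotic.

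Several ingredients are borrowed. That the score of grouped data is the conditional mean of the full score goes back to Fisher. The work [1] uses this identity systematically for quantized samples and is the closest to ours in method, although its general bounds give only the order $(1-\rho)^{-2}$ here. Bounding the probability of separating two points by a multiple of their distance is standard in hashing, e.g. [3]. Our lower bound is the usual comparison with one-bit data via Sheppard's formula [10]; the one-bit information is computed in [5]. All of these facts are derived below in the form needed. Our contribution is the treatment of collisions, which reduces the upper bound to a single chain of inequalities.

**Notation.** A dot denotes differentiation with respect to $\rho$. We write $\phi$ for the $N(0,1)$ density, $\mathbf 1_A$ for the indicator of an event $A$, and $v_+=\max\{v,0\}$.

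**Supplement.** The complete proof of the theorem is in §A and §B, after the references. An additional result, the leading constant, is derived in §C.

## 2 Quantized random projections, growth of the information, and implications

We first describe the model, then state the result and discuss its proof and consequences.

**Setup.** Let $(Z,Z')$ be bivariate normal with zero means, unit variances and correlation $0\le\rho<1$. As in [6], a $b$-bit quantizer is specified by thresholds $0<t_1<\dots<t_{K-1}<\infty$, where $K=2^{b-1}$. The set
$$\mathcal T=\{0,\pm t_1,\dots,\pm t_{K-1}\},\qquad m:=|\mathcal T|=2^b-1,$$
cuts the real line into $2^b$ open intervals, called *bins*. Their endpoints have probability zero and are ignored. One observes the *cell* $C=B\times B'$ containing $(Z,Z')$, where $B$ and $B'$ are bins. The cell is *diagonal* if $B=B'$, and this outcome is called a *collision*.

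**Problem statement.** Let $p_C=p_C(\rho)>0$ be the probability of cell $C$. We seek the order of the Fisher information per projection,
$$I(\rho)=\sum_C\frac{\dot p_C^{\,2}}{p_C}.\tag{1}$$
In [6], cells that are equivalent under symmetry are merged first. This leaves (1) unchanged: $\omega$ cells with a common probability function $p$ contribute $\omega\dot p^2/p=(\omega\dot p)^2/(\omega p)$ either way.

**Order of the information.** For fixed $b$, the following bounds contain Theorem 1 of [6].

**Theorem 1.** *For every $1\le b<\infty$, every choice of thresholds and every $0\le\rho<1$,*
$$\frac1{14}\,(1-\rho)^{-3/2}\;\le\; I(\rho)\;\le\;3\cdot2^b\,(1-\rho)^{-3/2}.$$

The exponent arises as follows. Near $\rho=1$, almost all information in the unquantized pair lies in the size of $Z-Z'$, and it is of order $(1-\rho)^{-2}$. After quantization, it suffices to count the part carried by pairs that are separated by a threshold. Separation has probability of order $(1-\rho)^{1/2}$, and the rate is the product of these two orders.

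*Remark.* An argument that proceeds cell by cell has to divide by very small probabilities, which requires care. Relation (9) in the supplement of [6] amounts to $|\dot p_C|/p_C=\Theta((1-\rho)^{-1})$ for all off-diagonal cells. Integrating this relation would bound $p_C$ from below by a constant times a power of $1-\rho$. However, for cells at positive distance from the diagonal, $p_C$ is exponentially small in $1/(1-\rho)$, so these cells need a further estimate. In our proof, Jensen's inequality removes the denominators and the issue does not arise.

**Choice of the quantizer.** Since the constants in Theorem 1 do not involve the thresholds, the rate persists when the thresholds are optimized separately for each $\rho$, an option considered in [6]. For fixed thresholds, the method also identifies the leading constant.

**Proposition 1.** *For fixed $b$ and fixed thresholds,*
$$\lim_{\rho\to1}\,(1-\rho)^{3/2}I(\rho)=\frac1{2\sqrt\pi}\sum_{\tau\in\mathcal T}\phi(\tau).$$

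The limit is of order $2^b$ if all thresholds lie in $[-1,1]$. It approaches its one-bit value if the non-zero thresholds are moved towards infinity. Both bounds in Theorem 1 are thus optimal up to absolute constants.

**Comparison with full precision.** Unquantized data have information $I_\infty(\rho)=(1+\rho^2)/(1-\rho^2)^2$ [4], which is at least $\frac12(1-\rho)^{-2}$. Theorem 1 gives
$$I(\rho)/I_\infty(\rho)\le6\cdot2^b\sqrt{1-\rho}.$$
Retaining a fixed fraction of the information therefore requires $b\ge\frac12\log_2\frac1{1-\rho}-O(1)$, however the thresholds are placed. This quantifies the gap on which [6] bases its argument against a finite-bit Johnson-Lindenstrauss lemma.

## 3 Conclusion

The rate $(1-\rho)^{-3/2}$ can be obtained without determining the behavior of any individual cell. The upper bound uses only that the bins are finitely many intervals, and the lower bound uses only that zero is a threshold.

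# Supplement: Proofs

## A Preparations

We pass to the normalized sum and difference of $Z$ and $Z'$:
$$Z=\alpha U+\beta V,\qquad Z'=\alpha U-\beta V,\qquad \alpha=\sqrt{\tfrac{1+\rho}2},\quad\beta=\sqrt{\tfrac{1-\rho}2}.$$
Here $U$ and $V$ are independent $N(0,1)$ variables. The density of $(Z,Z')$ is
$$f_\rho(z,z')=\frac1{2\pi\sqrt{1-\rho^2}}\exp\left(-\frac{(z+z')^2}{4(1+\rho)}-\frac{(z-z')^2}{4(1-\rho)}\right).$$
Locally uniformly in $\rho$, the function $|\dot f_\rho|$ is bounded by a multiple of $(1+z^2+z'^2)e^{-(z^2+z'^2)/4}$. We may thus differentiate $p_C=\int_Cf_\rho$ under the integral sign. Using $\dot f_\rho=f_\rho\,\partial_\rho\log f_\rho$, we get
$$\frac{\dot p_C}{p_C}=\frac{u_C-1}{2(1+\rho)}-\frac{v_C-1}{2(1-\rho)},\qquad u_C:=\mathbf E[U^2\mid C],\quad v_C:=\mathbf E[V^2\mid C],\tag{2}$$
where $C$ also stands for the event $\{(Z,Z')\in C\}$.

By Jensen's inequality, $\sum_Cp_C(u_C-1)^2\le\mathbf{Var}(U^2)=2$. Applying the triangle inequality to (2), in the $\ell_2$-norm with weights $p_C$, gives
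$$\left|\sqrt{I(\rho)}-\frac{\sqrt\Delta}{2(1-\rho)}\right|\le\frac1{\sqrt2},\qquad\text{where }\Delta:=\sum_Cp_C(v_C-1)^2.\tag{3}$$

## B Proof of Theorem 1

**Upper bound.** We first show that
$$0\le v_C\le1\quad\text{for every diagonal cell }C=B\times B.\tag{4}$$
Both points $\alpha U\pm\beta V$ lie in the interval $B$ exactly when $\beta|V|<\operatorname{dist}(\alpha U,\mathbb R\setminus B)$. Given $U$, this event has the form $\{|V|<a\}$ with $a\ge0$, and
$$\int_{-a}^a(v^2-1)\phi(v)\,dv=-2a\phi(a)\le0.$$
Averaging over $U$ gives $p_C(v_C-1)\le0$, which proves (4).

Let $D$ be the event that $Z$ and $Z'$ fall into different bins. Using in turn $\sum_Cp_C(v_C-1)=\mathbf E[V^2]-1=0$, property (4) and Jensen's inequality, we obtain
$$\Delta=\sum_Cp_C\,v_C(v_C-1)\;\le\sum_{C\text{ off-diagonal}}p_C\,v_C^2\;\le\;\mathbf E[V^4\mathbf 1_D].\tag{5}$$

On $D$, one of the $m$ thresholds $\tau$ lies between $Z$ and $Z'$, that is, $|\alpha U-\tau|<\beta|V|$. The variable $\alpha U$ is independent of $V$, and its density is at most $1/\sqrt\pi$ because $\alpha^2\ge1/2$. By the union bound,
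$$\mathbf P(D\mid V)\le\frac{2m\beta}{\sqrt\pi}\,|V|.\tag{6}$$
Since $\mathbf E|V|^5=8\sqrt{2/\pi}$, (5) and (6) yield $\Delta\le(16m/\pi)\sqrt{1-\rho}$. Hence by (3),
$$I(\rho)\le1+\frac{\Delta}{2(1-\rho)^2}\le1+\frac{8m}{\pi}(1-\rho)^{-3/2}\le3\cdot2^b\,(1-\rho)^{-3/2}.$$

**Lower bound.** Write $\rho=\cos\theta$ with $0<\theta\le\pi/2$, so that $\beta/\alpha=\tan(\theta/2)$. The event $\{ZZ'<0\}=\{\alpha|U|<\beta|V|\}$ consists of two sectors of angle $\theta$ in the $(U,V)$-plane. By rotational invariance, its probability is $h=\theta/\pi$, and thus $\dot h=-1/(\pi\sin\theta)$.

Since $0\in\mathcal T$, this event is a union of cells. The Cauchy-Schwarz inequality over those cells gives $\dot h^2\le h\,I(\rho)$. With $\theta\le\frac\pi2\sin\theta$ and $\sin^2\theta\le2(1-\rho)$, it follows that
$$I(\rho)\ge\frac1{\pi\theta\sin^2\theta}\ge\frac2{\pi^2\sin^3\theta}\ge\frac{(1-\rho)^{-3/2}}{\sqrt2\,\pi^2}.$$
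As $\sqrt2\,\pi^2<14$, the proof is complete. $\square$

## C Proof of Proposition 1

Fix the thresholds and let $\rho\to1$, so that $\alpha\to1$ and $\beta\to0$. By (3), it suffices to find the leading term of $\Delta$.

Consider an off-diagonal cell $C=B\times B'$. By symmetry, we may assume that $B$ lies to the right of $B'$. Then $g_C(v):=\mathbf P(C\mid V=v)$ vanishes for $v\le0$. For fixed $v>0$, the difference $Z-Z'=2\beta v$ is eventually smaller than the length of every bin. From then on, $g_C(v)=\mathbf P(|\alpha U-\tau|<\beta v)$ if $B$ and $B'$ share an endpoint $\tau$, and $g_C(v)=0$ otherwise. Hence $g_C(v)/\beta$ tends to $2\phi(\tau)v_+$ in the first case and to zero in the second. By (6), $g_C(v)/\beta\le2m|v|/\sqrt\pi$, which justifies dominated convergence below.

- If $B$ and $B'$ share the endpoint $\tau$, then
$$p_C/\beta\to2\phi(\tau)\,\mathbf E[V_+]=\sqrt{2/\pi}\,\phi(\tau),\qquad v_C\to\mathbf E[V_+^3]/\mathbf E[V_+]=2.$$
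Each threshold gives rise to two such cells.

- For every other off-diagonal cell, Jensen's inequality gives
$$p_C(v_C-1)^2\le\mathbf E[(V^2-1)^2g_C(V)]=o(\beta).$$

- For diagonal cells $C=B\times B$, the numbers $p_C(1-v_C)$ are non-negative by (4). Their sum equals $\mathbf E[(V^2-1)\mathbf 1_D]$, which is $O(\beta)$ by (6). Since $p_C\to\mathbf P(U\in B)>0$, we get $p_C(v_C-1)^2=O(\beta^2)$.

Summing over the finitely many cells and using $\beta=\sqrt{(1-\rho)/2}$, we arrive at
$$\frac{\Delta}{\sqrt{1-\rho}}\to\frac2{\sqrt\pi}\sum_{\tau\in\mathcal T}\phi(\tau).$$
Multiplying (3) by $(1-\rho)^{3/4}$ shows that $(1-\rho)^{3/2}I(\rho)$ converges to one quarter of this limit. $\square$
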